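\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}_{(a,b)}}
\newcommand{\Up}{\mathcal{U}_{(a',b)}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
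\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\tO}{\widetilde{O}}

\title{Sample-Optimal Robust Learning of Single-Index Models\\ via Uniform Alignment Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic learning of single-index models under the squared loss, with weights of norm at most $W$ and an unknown monotone link that is $b$-Lipschitz and has slope at least $a$ on the positive axis. Let $\kappa=b/a$. For well-behaved distributions on $\R^d$, Zarifis, Wang, Diakonikolas and Diakonikolas obtained error $O(\kappa^4)\opt+\eps$ from $\poly(1/a,b,W)\,\tO(d/\eps^2)$ samples. We give a proper learner with error $O(\kappa)\opt+\eps$ that uses $N=\tO(\kappa d+b^2W^2/\eps)$ samples and runs in time $\tO(\kappa^2Nd)$. More generally, for every approximation factor $Q\gtrsim\kappa$ and all small $\eps$, we show that the sample complexity is $\widetilde\Theta(d+\kappa^2d/Q+b^2W^2/\eps)$. The lower bound holds for improper and computationally unbounded learners. Our algorithm needs no anti-concentration, and it extends to heavy-tailed data. The analysis rests on a stronger form of alignment sharpness that holds on one small sample, for all weight vectors at once.
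\end{abstract}

\section{Introduction}

A single-index model (SIM) predicts a label by $u(\w\cdot\x)$, where the vector $\w\in\R^d$ and the link (or activation) $u:\R\to\R$ are both learned from data~\cite{Ich93}. When the labels follow such a model in expectation and the link is monotone and Lipschitz, the Isotron algorithm learns it efficiently~\cite{KS09,KKKS11}. This paper concerns the agnostic setting, in which the labels are arbitrary. For a distribution $\D$ on $\R^d\times\R$, write $\Ltwo(\w;u)=\E_{(\x,y)\sim\D}[(u(\w\cdot\x)-y)^2]$.

\begin{problem}[Robust SIM Learning]\label{prob}
Let $\mathcal F$ be a class of links, let $W,\eps>0$, and set $\opt=\min\{\Ltwo(\w;u):\|\w\|_2\le W,\ u\in\mathcal F\}$. A \emph{$Q$-approximate learner} receives i.i.d.\ samples from $\D$ and, with probability at least $2/3$, outputs a hypothesis of squared loss at most $Q\cdot\opt+\eps$. It is \emph{proper} if the hypothesis is $\hat u(\widehat\w\cdot\x)$ with $\hat u\in\mathcal F$ and $\|\widehat\w\|_2\le W$.
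\end{problem}

Known hardness results indicate that an efficient learner must allow $Q>1$~\cite{DKR23} and must restrict the marginal $\D_\x$~\cite{DKMR22}. For a known link, constant-factor learners under structured marginals were given in~\cite{DKTZ22,WZDD23}. For an unknown link, Gollakota, Gopalan, Klivans and Stavropoulos~\cite{GGKS23} obtained error $O(W\sqrt{\opt})+\eps$ for $1$-Lipschitz monotone links and bounded labels, with an improper learner.

The first constant-factor learner for an unknown link that may be flat on the negative axis, as the ReLU is, is due to Zarifis, Wang, Diakonikolas and Diakonikolas~\cite{ZWDD24}. It covers all well-behaved marginals. Its approximation factor is of order $\kappa^4$, where $\kappa$ is the ratio of the upper and lower slope bounds. Its sample size is of order $\kappa^{44}dW^{13/2}/\eps^2$ when the upper slope bound is $1$.

Later work has changed the setting in several ways. For Gaussian marginals, \cite{WZDD25} achieves a universal approximation constant for all monotone $b$-Lipschitz links, from $d^2\poly(b,W,1/\eps)$ samples. Hu, Tian and Yang~\cite{HTY25} point out both the factor $\kappa^4$ and the sample size of~\cite{ZWDD24}. They give sample-efficient algorithms for a different objective, omniprediction of matching losses; see also~\cite{BHHJT26}. Discrete-valued index models under log-concave marginals are treated in~\cite{DKM26}. For the problem of~\cite{ZWDD24} itself, we know of no better guarantee and of no matching sample lower bound. This leaves the following question.
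\begin{center}
\emph{How many samples does constant-factor SIM learning require,\\ and can a fast proper algorithm attain this number?}
\end{center}
We determine this number up to logarithmic factors. Our algorithm attains it in nearly linear time for constant $\kappa$, and it also lowers the approximation factor from $\kappa^4$ to $\kappa$.

\subsection{Overview of Results}

\paragraph{Distributional Assumptions}
Throughout, $d\ge2$, $L,R\in(0,1]$, and $\E[\x\x^\top]\preceq\bI$. Following~\cite{ZWDD24}, call $\D_\x$ \emph{$(L,R)$-well-behaved} if each of its projections of dimension at most two has a density that is at least $L$ on $\{\|\x\|_\infty\le R\}$ and at most $L^{-1}e^{-L\|\x\|_2}$ everywhere. Isotropic log-concave distributions are well-behaved with absolute constants. We keep the lower bound on the density and replace the upper bound by a moment condition.

\begin{definition}[Regular Distributions]\label{def:regular}
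Let $q>2$ and $K\ge1$. The marginal $\D_\x$ is \emph{$(L,R,q,K)$-regular} if:
\begin{itemize}
\item for all orthonormal $\be,\bv$ and every Borel subset $A$ of the disc of radius $R$ about the origin of $\R^2$, we have $\pr[(\be\cdot\x,\bv\cdot\x)\in A]\ge L\cdot\mathrm{area}(A)$;
\item for every unit vector $\bv$, we have $\E|\bv\cdot\x|^q\le K^q$.
\end{itemize}
\end{definition}

A regular distribution may have atoms and polynomial tails. Every well-behaved distribution is regular (Appendix~\ref{app:dist}).

\paragraph{Unbounded Activations}
The class of links is that of~\cite{DKTZ22,ZWDD24}.

\begin{definition}[Unbounded Activations]
For $0<a\le b$, the class $\U$ consists of the functions $u:\R\to\R$ with $u(0)=0$ whose difference quotients lie in $[0,b]$ on $\R$ and in $[a,b]$ on $[0,\infty)$.
\end{definition}

From now on $\mathcal F=\U$, $\kappa=b/a$ and $B=bW$. Our main result is stated in full as Theorem~\ref{thm:main}.

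\begin{theorem}[Main Algorithmic Result, Informal]\label{thm:informal}
Let $\D_\x$ be $(L,R)$-well-behaved with constant $L,R$. There is a proper learner with error $O(\kappa)\opt+\eps$ that draws
\[
N=\tO\big(\kappa d+B^2/\eps\big)
\]
samples and runs in time $\tO(\kappa^2Nd)$. For any $Q\in[\kappa,\kappa^2]$, it achieves error $O(Q)\opt+\eps$ from $\tO(\kappa^2d/Q+B^2/\eps)$ samples. The same holds for regular marginals with constant parameters, if the sample size is multiplied by $(B^2/\eps)^{2/(q-2)}$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \cite[Theorem D.1]{ZWDD24} & Theorem~\ref{thm:main}\\
\midrule
Approximation factor & $O(\kappa^4/(L^2R^8))$ & $O(\kappa/(LR^4))$\\
Samples $N$ & $\tO(\kappa^{44}dW^{13/2}/\eps^2)$ & $\tO(\kappa d+W^2/\eps)$\\
Running time & $\poly(N,d)$ & $\tO(\kappa^2Nd)$\\
\bottomrule
\end{tabular}
\caption{Proper learning under well-behaved marginals. The last two rows take $b=1$ and constant $L,R$.}
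\end{table}

When all other parameters are constant, the sample size drops from $\tO(d/\eps^2)$ to $\tO(d+1/\eps)$. The next theorem shows that the whole tradeoff in Theorem~\ref{thm:informal} for well-behaved marginals is optimal up to logarithmic factors.

\begin{theorem}[Sample Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $Q\ge1$ and $\eps\le ca^2W^2$. Every $Q$-approximate learner for $(1/200,1)$-well-behaved marginals, proper or not and with any running time, needs
\[
\Omega\Big(d+\frac{\kappa^2d}{Q}+\frac{B^2}{\eps}\log^2\frac{B^2}{\eps}\Big)
\]
samples.
\end{theorem}

Unlike the Gaussian result of~\cite{WZDD25}, our approximation factor grows with $\kappa$. For general well-behaved marginals, some growth appears unavoidable. Proposition~\ref{prop:reduction} shows that removing it would give a distribution-free constant-factor learner for ReLUs.

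\subsection{Technical Overview}

Our basic iteration is that of~\cite{KKKS11,ZWDD24}: fit the best link at the current $\w$, then move $\w$ against the gradient $\bF(\w)$ of the convex surrogate loss for that link. Let $(u^*,\w^*)$ be an optimal pair. Alignment sharpness, introduced in~\cite{ZWDD24}, bounds $\bF(\w)\cdot(\w-\w^*)$ from below by the squared component of $\w^*$ orthogonal to $\w$. We add four ingredients.

\paragraph{Sharpness on one sample}
If $\w$ makes an angle $\theta$ with $\w^*$, the two vectors order many pairs of points differently, and no monotone link can repair this. We witness these inversions by a union of $O(1/\theta)$ boxes of \emph{constant} total mass. Such unions form a family of complexity $\tO(d+1/\theta)$. Thus a sample whose size is additive in $d$ and $1/\theta$ certifies sharpness for every $\w$, and all iterations can share it.

\paragraph{One quantity for angle and loss}
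Let $G$ be the noiseless part of $\bF(\w)\cdot(\w-\w^*)$. We show that $G\gtrsim a\theta^2\|\w^*\|_2^2$, and separately that the loss is $O(bG+\opt)$. The iteration drives $G$ down to $O(\opt/a)$, so the loss becomes $O(\kappa)\opt$. Passing from $G$ to the loss through the angle would lose a further factor of $\kappa$.

\paragraph{Slices in place of spheres}
Sharpness says nothing about the length of $\w$, so the scale must be fixed. We fix it by a linear constraint $\bp\cdot\w=s$, where $\bp$ is a rough estimate of the direction of $\w^*$. The feasible set is then convex, and a constant initial angle suffices. The best-fit error is convex along each ray, which lets us locate $s$ with $\tO(\kappa)$ trials.

\paragraph{Generalization}
We only need to bound population error by a constant multiple of empirical error. Such one-sided bounds are known to be cheaper than two-sided ones~\cite{SST10,Men15}. We prove one level by level, and we clip the learned link so that the dimension enters only at levels of order $\kappa\sqrt{\opt}$ and below. With $n$ samples the cost is $\tO(\kappa^2\opt\cdot d/n+B^2/n)$.

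\paragraph{Technical Comparison to Prior Work}
Lemma~\ref{lem:fit} is the optimality inequality of~\cite[Lemma 1]{KKKS11}, in the form adapted to $\U$ in~\cite{ZWDD24}. We prove it by exhibiting a feasible perturbation, a device also used in~\cite{BHHJT26}. The factor $b/a$ was known for minimizers of the matching loss when the link is bi-Lipschitz on all of $\R$~\cite{GGKS23}. That argument is pointwise and does not cover flat links. Lemma~\ref{lem:misalign} is a uniform empirical counterpart of the population misalignment lemma of~\cite{ZWDD24}. The resulting sharpness constant has order $aLR^4$, compared with $a^2LR^4/b$ there. The link is fitted by the method of~\cite{APS10}; another nearly linear-time solver appears in~\cite{HTY25}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\B(r)$ for the ball of radius $r$ about the origin, and $z_+=\max\{z,0\}$. We set $\bar\w=\w/\|\w\|$, with $\bar\w=\mathbf 0$ when $\w=\mathbf 0$. Fix an optimal pair $(u^*,\w^*)$, let $h^*(\x)=u^*(\w^*\cdot\x)$, and let $\be$ be a unit vector with $\w^*=\|\w^*\|\be$. We assume $\opt<\infty$ and, without loss of generality, $\eps\le B^2$.

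\paragraph{Asymptotic Notation}
From here on, $\lesssim$ and $O(\cdot)$ hide only absolute constants, unless a subscript says otherwise. The notation $\tO(\cdot)$ also hides logarithmic factors. Running time counts arithmetic operations on reals.

\paragraph{Parameters}
Let $\D_\x$ be $(L,R,q,K)$-regular. Define
\[
\omega=\frac{\sqrt\eps}{B},\qquad
\lambda=\frac{LR^4}{10^5},\qquad
\mu=\frac{a\lambda}{16},\qquad
\kb=\frac b\mu,\qquad
\Gamma=\log\frac{4\kb}{\omega},\qquad
T=\frac{200K}{R\sqrt L}\Big(\frac K\omega\Big)^{2/(q-2)}.
\]
Thus $\omega$ is the relative accuracy, $\mu$ is the sharpness constant, $\kb=\Theta(\kappa/(LR^4))$, and $T$ is a truncation radius. Fix $Q\in[\kb,\kb^2]$ and a sample size $n$ such that, for a large absolute constant $C_0$,
\begin{equation}\label{eq:n}
n\ \ge\ C_0T^2\Big(\frac{\kb^2}{Q}\,d\log n+\frac{\log(\kb\Gamma)}{\omega^2}\Big).
\end{equation}
The analysis, but not the algorithm, uses the noise level
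\begin{equation}\label{eq:sigma}
\sigma=10\sqrt{\opt}+\mu\omega W=10\sqrt{\opt}+\sqrt\eps/\kb .
\end{equation}

\paragraph{Probability Notation}
Let $\X=\B(\sqrt d\,T)$. For a sample $S=\{(\x_i,y_i)\}_{i=1}^n$, let $\pr_S$ be its empirical measure and put
\[
\langle f,g\rangle_S=\frac1n\sum_{i:\,\x_i\in\X}f(\x_i,y_i)g(\x_i,y_i),\qquad
\|f\|_S^2=\langle f,f\rangle_S,\qquad \|f\|_\D^2=\E[f^2].
\]
Minkowski's inequality gives $\E\|\x\|^q\le(\sqrt dK)^q$. Hence the events $\x\notin\X$ and $|\bv\cdot\x|>T$, for unit $\bv$, each have probability at most $(K/T)^q$. By H\"older's inequality,
\begin{equation}\label{eq:tail}
\pr[A]\le3(K/T)^q\quad\Longrightarrow\quad\E[(\bv\cdot\x)^2\1_A]\le3K^2(K/T)^{q-2}\le3\omega^2 .
\end{equation}
The matrix Chernoff bound~\cite[Theorem 1.1]{Tro12} implies the following. If independent positive semidefinite $d\times d$ matrices have norms at most $r$ and their means sum to at most $n\bI$, then their sum has norm at most $4n$, except with probability $de^{-2n/r}$. Apply this with $r=dT^2$, and apply Markov's inequality to $\|h^*-y\|_S^2$. With probability at least $0.98$,
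\begin{equation}\label{eq:basic}
\|\bv\cdot\x\|_S\le2\|\bv\|\ \text{ for all }\bv\in\R^d,\qquad\text{and}\qquad\|h^*-y\|_S\le\sigma .
\end{equation}
We also use the relative deviation inequality of Vapnik and Chervonenkis.

\begin{fact}[{see \cite[Theorem 5.1]{BBL05}}]\label{fact:vc}
Suppose a family $\mathcal A$ of sets cuts out at most $\Pi$ subsets of any $2n$ points. With probability at least $1-\zeta$, every $A\in\mathcal A$ satisfies $\pr[A]-\pr_S[A]\le2\sqrt{\pr[A]\log(4\Pi/\zeta)/n}$, and therefore
\[
\pr[A]\le2\pr_S[A]+4\log(4\Pi/\zeta)/n .
\]
\end{fact}

To bound $\Pi$, recall that $m$ affine functions on $\R^d$ have at most $\sum_{k\le d}2^k\binom mk\le(2m+1)^d$ sign patterns in $\{-,0,+\}^m$.

\paragraph{Organization}
Section~\ref{sec:sharp} proves uniform alignment sharpness. Section~\ref{sec:alg} presents and analyzes the learner, and Section~\ref{sec:lower} proves the lower bounds. The appendices cover the distribution classes, the link solver and uniform convergence.

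\section{Main Structural Result: Uniform Alignment Sharpness}\label{sec:sharp}

Let $a'\in\{a,a/4\}$. We take $a'=a$ except in one step of the algorithm, where we say so. For $\w\in\R^d$, let $\hat u_\w$ minimize $\|u(\w\cdot\x)-y\|_S$ over $u\in\Up$, and set
\[
\ell(\w)=\|\hat u_\w(\w\cdot\x)-y\|_S,\qquad
\bF(\w)=\frac1n\sum_{i:\,\x_i\in\X}\big(\hat u_\w(\w\cdot\x_i)-y_i\big)\x_i .
\]
The vectors $(u(\w\cdot\x_i))_{i:\,\x_i\in\X}$ with $u\in\Up$ form a polytope $\mathcal C_\w$. The fitted values are the Euclidean projection of the labels onto $\mathcal C_\w$, so they are unique. Under~\eqref{eq:basic},
\begin{equation}\label{eq:lip}
\|\bF(\w)\|\le2\ell(\w),\qquad|\ell(\w)-\ell(\w')|\le2b\|\w-\w'\|,\qquad\ell(\w^*)\le\sigma .
\end{equation}

Call $S$ \emph{good} if it satisfies~\eqref{eq:basic} and the conclusion of Lemma~\ref{lem:misalign} below. This happens with probability at least $0.96$. The following proposition compares $\w$ with an arbitrary point $\w^\circ$ on the ray through $\be$.

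\begin{proposition}[Uniform Alignment Sharpness]\label{prop:sharp}
Let $S$ be good, let $\w^\circ$ be a nonnegative multiple of $\be$, and let $\tau\ge\ell(\w^\circ)$. For every $\w\in\R^d$ there is a number $G(\w)\ge0$ such that
\begin{align}
\bF(\w)\cdot(\w-\w^\circ)&\ge G(\w)-2\tau\|\w-\w^\circ\|,\label{eq:s1}\\
\ell(\w)&\le\sqrt{b\,G(\w)}+\tau,\label{eq:s2}\\
G(\w)&\ge4\mu\|\w^\circ\|^2\big(\|\bar\w-\be\|^2-\omega^2\big)_+.\label{eq:s3}
\end{align}
\end{proposition}

The proof uses two lemmas. The first says that a monotone function of a misaligned projection fits the sample poorly. The second is the first-order optimality condition for the fitted link.

\subsection{Empirical Error and Misalignment}

\begin{lemma}[Uniform Misalignment Bound]\label{lem:misalign}
With probability at least $0.98$, for every $\w\in\R^d$ and every nondecreasing $g:\R\to\R$,
\[
\|g(\w\cdot\x)-(\be\cdot\x)_+\|_S^2\ge\lambda\big(\|\bar\w-\be\|^2-\omega^2\big)_+ .
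\]
\end{lemma}

\begin{proof}
Take an integer $4\le m\le10/\omega$ and a unit vector $\bv\perp\be$. Put $h=R/(2m)$, and for $0\le k\le m-3$ define
\begin{align*}
A_k^+&=\{\x:\ kh\le\be\cdot\x<(k+1)h,\ \ \bv\cdot\x\ge R/4\},\\
A_k^-&=\{\x:\ (k+2)h\le\be\cdot\x<(k+3)h,\ \ \bv\cdot\x\le-R/4\}.
\end{align*}
These sets are pairwise disjoint. In the coordinates $(\be\cdot\x,\bv\cdot\x)$, each contains an $h\times R/4$ rectangle inside the disc of radius $R$. A \emph{witness} is a union that takes one of $A_k^+,A_k^-$ for each $k$. Every witness has probability at least $(m-2)LhR/4\ge LR^2/16$.

There are at most $2^{10/\omega}$ choices of $m$ and the signs. For each choice, the membership of $2n$ given points is determined by the signs of $4n$ affine functions of $\bv$. So Fact~\ref{fact:vc} applies with $\Pi=2^{10/\omega}(8n+1)^d$. By~\eqref{eq:n} and $T^2\ge40000/(LR^2)$, with probability at least $0.99$ every witness $U$ has $\pr_S[U]\ge LR^2/40$. Also $\pr[\x\notin\X]\le1/T^2$, so with probability at least $0.99$ we have $\pr_S[\x\notin\X]\le LR^2/200$. On these two events, every witness satisfies
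\begin{equation}\label{eq:witness}
\pr_S[U\cap\X]\ge LR^2/50 .
\end{equation}

Now fix $\w$ and $g$. We may assume that $\Delta=\|\bar\w-\be\|$ lies in $[\omega,2]$. Write $\bar\w=\alpha\be+\beta\bv$ with $\beta\ge0$ and a unit vector $\bv\perp\be$. Choose $m=\lceil8/\Delta\rceil$, so that $4\le m\le10/\Delta$ and $R\Delta/20\le h\le R\Delta/16$.

For $\x\in A_k^+$ and $\x'\in A_k^-$ we claim that $\bar\w\cdot(\x-\x')\ge0$. We have $-3h\le\be\cdot(\x-\x')\le0$ and $\bv\cdot(\x-\x')\ge R/2$, which proves the claim when $\alpha\le0$. When $\alpha>0$, the angle between $\w$ and $\be$ is acute, so $\beta\ge\Delta/\sqrt2$. Then $\bar\w\cdot(\x-\x')\ge-3h+R\Delta/(2\sqrt2)\ge0$.

Since $g$ is nondecreasing, either $g(\w\cdot\x)\ge(k+\frac32)h$ on all of $A_k^+$, or $g(\w\cdot\x)\le(k+\frac32)h$ on all of $A_k^-$. Hence $|g(\w\cdot\x)-(\be\cdot\x)_+|\ge h/2$ on an entire witness. By~\eqref{eq:witness}, the squared empirical error is at least $(LR^2/50)(R\Delta/40)^2\ge\lambda\Delta^2$.
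\end{proof}

\subsection{Optimality of the Best-Fit Activation}

\begin{lemma}[{cf.\ \cite{KKKS11,ZWDD24}}]\label{lem:fit}
Let $u^\circ\in\Up$ have all difference quotients at least $\xi>0$, and let $f$ be its inverse. Given any labels $y^\circ$, let $u$ minimize $\|u(\w\cdot\x)-y^\circ\|_S$ over $\Up$. Then
\[
\big\langle u(\w\cdot\x)-y^\circ,\ \w\cdot\x-f(u(\w\cdot\x))\big\rangle_S\ge0 .
\]
\end{lemma}

\begin{proof}
By the optimality condition for a projection onto a convex set, it suffices to show that $u_1(t)=u(t)+\xi\big(t-f(u(t))\big)$ belongs to $\Up$. Clearly $u_1(0)=0$. Fix $t>t'$. Let $\alpha$ be the difference quotient of $u$ between $t'$ and $t$, and let $\beta\in[1/b,1/\xi]$ be that of $f$ between $u(t')$ and $u(t)$; take $\beta=1/b$ if $\alpha=0$. The difference quotient of $u_1$ is $\alpha(1-\xi\beta)+\xi$. It is nonnegative and at most $b(1-\xi\beta)+\xi\le b$. If $t'\ge0$, then $\alpha\ge a'$ and $\beta\le1/a'$, so it is at least $a'(1-\xi\beta)+\xi\ge a'$.
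\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $u^\circ=\hat u_{\w^\circ}$, $z=\w^\circ\cdot\x$ and $y^\circ=u^\circ(z)$, so that $\|y-y^\circ\|_S\le\tau$. Let $\pi$ be the projection of $y^\circ$ onto $\mathcal C_\w$, and define
\[
G(\w)=\langle\pi-y^\circ,\ (\w-\w^\circ)\cdot\x\rangle_S .
\]
The residual of a projection onto a closed convex set is a $1$-Lipschitz function of the point projected. Therefore $\|(\hat u_\w(\w\cdot\x)-y)-(\pi-y^\circ)\|_S\le\tau$, and~\eqref{eq:s1} follows from Cauchy--Schwarz and~\eqref{eq:basic}. Since $\ell(\w)\le\|\pi-y^\circ\|_S+\tau$, it remains to prove~\eqref{eq:s3} and
\begin{equation}\label{eq:coco}
G(\w)\ge\|\pi-y^\circ\|_S^2/b .
\end{equation}

We prove these two inequalities for every $u^\circ\in\Up$. Both sides of each are continuous in $y^\circ$. We may therefore replace $u^\circ(t)$ by $(1-\gamma)u^\circ(t)+\gamma bt$, which lies in $\Up$, and let $\gamma\downarrow0$ at the end. Lemma~\ref{lem:fit} now applies. Put $z'=f(\pi)$, a nondecreasing function of $\w\cdot\x$ with $u^\circ(z')=\pi$. Then
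\[
G(\w)\ge\langle\pi-y^\circ,\ z'-z\rangle_S=\langle u^\circ(z')-u^\circ(z),\ z'-z\rangle_S .
\]
For all reals $z,z'$, the slope constraints give
\[
(u^\circ(z')-u^\circ(z))(z'-z)\ \ge\ \max\Big\{\tfrac1b\big(u^\circ(z')-u^\circ(z)\big)^2,\ \ a'(z'_+-z_+)^2\Big\}.
\]
The first term gives~\eqref{eq:coco}, and in particular $G(\w)\ge0$. If $\w^\circ\ne\mathbf 0$, apply Lemma~\ref{lem:misalign} to the nondecreasing function $z'_+/\|\w^\circ\|$ of $\w\cdot\x$. Since $a'\lambda\ge4\mu$, the second term gives~\eqref{eq:s3}.
\end{proof}

\section{Robust SIM Learning via Uniform Alignment Sharpness}\label{sec:alg}

Set
\[
\eta=\frac1{8b},\qquad t_0=\lceil100\kb\log(4/\omega)\rceil,\qquad J=\lceil\log_2(1/\omega)\rceil,\qquad I=\lceil\kb\log(\kb/\omega)\rceil .
\]
The learner has two subroutines. Both run the iteration
\begin{equation}\label{eq:iter}
\w^{t+1}=\mathrm{proj}_{\mathcal K}\big(\w^t-\eta\bF(\w^t)\big)
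\end{equation}
on a closed convex set $\mathcal K$, always with the same sample $S$.
\begin{itemize}
\item $\mathrm{Init}(\rho)$ uses $a'=a$, $\mathcal K=\B(\rho)$ and $\w^0=\mathbf 0$. It returns the iterate $\w^{\mathrm{ini}}$ of least $\ell$ among $0\le t<t_0$, and the normalization $\bp$ of the average $\frac1{t_0}\sum_{t<t_0}\bar\w^t$.
\item $\mathrm{Slice}(a',\bp,s,r)$ uses the class $\Up$, the set $\mathcal K=\{\w:\bp\cdot\w=s,\ \|\w\|\le r\}$ and $\w^0=s\bp$. It returns the iterate of least $\ell$ among $t_0\le t<2t_0$.
\end{itemize}

\begin{algorithm}[ht]
\caption{SIM Learner}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw independent samples $S,S'$ of size $n$. Set $\cP=\emptyset$.
\FOR{$\rho\in\{2^{-j}W:0\le j\le J\}$}
\STATE $(\w^{\mathrm{ini}},\bp)=\mathrm{Init}(\rho)$. Add $\w^{\mathrm{ini}}$ to $\cP$. If $\bp=\mathbf 0$, go to the next $\rho$.
\STATE $\hat\bv=\mathrm{Slice}(a/4,\bp,\rho,2\rho)/\rho$.
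\FOR{$\delta\in\{2^{-k}:0\le k\le J\}$}
\STATE $s_{\max}=\min\{\rho,\ W/(\|\hat\bv\|+\delta)\}$.
\STATE By ternary search, find $\hat s\in[0,s_{\max}]$ within $\omega\rho$ of a minimizer of $\ell(s\hat\bv)$ on $[0,s_{\max}]$.
\FOR{$s\in\{\hat s\}\cup\{\hat s\pm\rho(1-1/\kb)^i:0\le i\le I\}$ with $0<s\le W$}
\STATE Add $\mathrm{Slice}(a,\bp,s,\min\{2s,W\})$ to $\cP$.
\ENDFOR
\ENDFOR
\ENDFOR
\STATE \textbf{Return} a pair $(\hat u,\widehat\w)\in\U\times\cP$ that minimizes $\|u(\w\cdot\x)-y\|_{S'}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $\D_\x$ be $(L,R,q,K)$-regular, let $Q\in[\kb,\kb^2]$, and let $n$ satisfy~\eqref{eq:n}. Algorithm~\ref{alg:main} draws $2n$ samples, runs in time $O(\kb^2\Gamma^4n(d+\log n))$, and returns $\hat u\in\U$ and $\widehat\w\in\B(W)$. With probability at least $9/10$,
\[
\Ltwo(\widehat\w;\hat u)\le C\,(Q\cdot\opt+\eps),
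\]
where $C$ is an absolute constant. If $\D_\x$ is $(L,R)$-well-behaved, then $q$ and $K$ can be chosen so that $T=O_{L,R}(\log(eB^2/\eps))$.
\end{theorem}

Replacing $\eps$ by $\eps/C$ gives Theorem~\ref{thm:informal}. We prove Theorem~\ref{thm:main} by showing that $\cP$ contains a vector of the following kind, and that such a vector generalizes.

\begin{definition}[Accurate Vectors]
A vector $\w\in\B(W)$ is \emph{accurate} if there is a nonnegative multiple $\w^\circ\in\B(W)$ of $\be$ with
\[
\ell(\w^\circ)\le5000\,\sigma,\qquad\|\w-\w^\circ\|\le5000\,\sigma/\mu,\qquad\ell(\w)\le5000\sqrt{\kb}\,\sigma .
\]
\end{definition}

Until Section~\ref{sec:test} we assume that $S$ is good, and all arguments are deterministic. Let $\w^\circ\in\mathcal K$ and $\tau$ be as in Proposition~\ref{prop:sharp}, and write $D_t=\|\w^t-\w^\circ\|$ and $G_t=G(\w^t)$. By~\eqref{eq:lip} and~\eqref{eq:s2}, $\|\bF(\w^t)\|^2\le8bG_t+8\tau^2$. Expanding the square in~\eqref{eq:iter} and using~\eqref{eq:s1} gives
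\begin{equation}\label{eq:step}
D_{t+1}^2\le D_t^2-\eta G_t+4\eta\tau D_t+\eta\tau^2/b .
\end{equation}

\subsection{Initialization}

Let $\rho$ be the smallest value in the outer loop with $\rho\ge\|\w^*\|$.

\begin{lemma}[Initialization]\label{lem:init}
If $\sigma\ge\mu\rho/100$, then $\w^{\mathrm{ini}}$ is accurate. Otherwise $\|\w^*\|\ge\rho/2$ and $\bp\cdot\be\ge1/2$.
\end{lemma}

\begin{proof}
Sum~\eqref{eq:step} with $\w^\circ=\w^*$ and $\tau=\sigma$. Since $D_0\le\rho$, $D_t\le2\rho$ and $t_0\ge100\kb$,
\begin{equation}\label{eq:avg}
\frac1{t_0}\sum_{t<t_0}G_t\le0.08\mu\rho^2+8\sigma\rho+\sigma^2/\mu .
\end{equation}
If $\rho\le100\sigma/\mu$, the right side is at most $1601\sigma^2/\mu$. Then~\eqref{eq:s2} gives $\ell(\w^{\mathrm{ini}})\le42\sqrt{\kb}\sigma$. Also $\|\w^{\mathrm{ini}}-\w^*\|\le200\sigma/\mu$, so $\w^{\mathrm{ini}}$ is accurate.

Suppose that $\sigma<\mu\rho/100$. By~\eqref{eq:sigma}, $\rho>100\omega W$. Hence $\omega<1/100$, and $\rho$ is not the last value of the loop, so $\|\w^*\|\ge\rho/2$. Now~\eqref{eq:s3} and~\eqref{eq:avg} give
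\[
\frac1{t_0}\sum_{t<t_0}\|\bar\w^t-\be\|^2\le0.08+0.08+10^{-4}+\omega^2\le\frac14 .
\]
The average of the vectors $\bar\w^t$ is therefore within $1/2$ of $\be$. Its angle with $\be$ is at most $\pi/6$.
\end{proof}

\subsection{Optimization}

On a slice, the angle controls the distance. Sharpness then gives linear convergence.

\begin{lemma}[Descent on a Slice]\label{lem:slice}
Let $\bp$ be a unit vector, and let $0<s\le W$ and $s\le r\le2s$. Suppose that the slice $\mathcal K$ contains a positive multiple $\w^\circ$ of $\be$, and let $\tau\ge\max\{\sigma,\ell(\w^\circ)\}$, with $\ell$ defined by the class $\Up$. Then $\w=\mathrm{Slice}(a',\bp,s,r)$ satisfies
\[
\|\w-\w^\circ\|\le13\tau/\mu\qquad\text{and}\qquad\ell(\w)\le10\sqrt{\kb}\,\tau .
\]
\end{lemma}

\begin{proof}
For any $\w\in\mathcal K$, write
\[
\w-\w^\circ=\|\w^\circ\|(\bar\w-\be)+(\|\w\|-\|\w^\circ\|)\bar\w .
\]
The left side is orthogonal to $\bp$, and $\bp\cdot\bar\w\ge1/2$. So the second term has at most twice the norm of the first, and $\|\w-\w^\circ\|\le3\|\w^\circ\|\|\bar\w-\be\|$. Since $\omega\|\w^\circ\|\le2\omega W\le2\tau/\mu$, inequality~\eqref{eq:s3} yields
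\[
G_t\ge\tfrac49\mu D_t^2-16\tau^2/\mu .
\]
It follows that $4\tau D_t\le\frac29\mu D_t^2+18\tau^2/\mu\le G_t/2+26\tau^2/\mu$. Substituting in~\eqref{eq:step},
\begin{equation}\label{eq:contract}
D_{t+1}^2\ \le\ D_t^2-\frac\eta2G_t+\frac{27\eta\tau^2}\mu\ \le\ \Big(1-\frac{2\eta\mu}9\Big)D_t^2+\frac{35\eta\tau^2}\mu .
\end{equation}
Here $2\eta\mu/9=1/(36\kb)$ and $D_0\le4W$. For every $t\ge t_0$ we obtain
\[
D_t^2\le\omega^2W^2+158\tau^2/\mu^2\le159\tau^2/\mu^2,
\]
which proves the first claim. Next, sum the first inequality of~\eqref{eq:contract} over $t_0\le t<2t_0$. The average of $G_t$ over this range is at most $318\tau^2/(\mu^2\eta t_0)+54\tau^2/\mu\le80\tau^2/\mu$. The second claim follows from~\eqref{eq:s2}.
\end{proof}

The slope and norm constraints may leave only one usable value of $s$. The next lemma shows that the algorithm comes close enough to a usable value.

\begin{lemma}[Finding the Scale]\label{lem:scale}
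The list $\cP$ contains an accurate vector.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:init}, we may assume $\sigma<\mu\rho/100$. Put $s^*=\bp\cdot\w^*$ and $\bv^*=\w^*/s^*$. That lemma gives $s^*\in[\rho/4,\rho]$ and $1\le\|\bv^*\|\le2$.

\emph{Step 1: the direction.}
The link $t\mapsto u^*(s^*t/\rho)$ lies in $\mathcal U_{(a/4,b)}$, and together with the vector $\rho\bv^*$ it represents $h^*$. Lemma~\ref{lem:slice}, applied with $a'=a/4$, $\w^\circ=\rho\bv^*$ and $\tau=\sigma$, gives $\|\hat\bv-\bv^*\|\le13\sigma/(\mu\rho)$. Since $\omega\le\sigma/(\mu\rho)<1/100$, the loop over $\delta$ includes a value with
\[
13\sigma/(\mu\rho)\le\delta\le26\sigma/(\mu\rho).
\]
Fix this value. From here on $a'=a$.

\emph{Step 2: a rough scale.}
Let $\varphi(s)=\ell(s\bv^*)$ and $\hat\varphi(s)=\ell(s\hat\bv)$. For $s\ge0$ we have $\mathcal C_{s\bv}=s\,\mathcal C_\bv$, and the set $\{(s,s\mathbf c):s\ge0,\ \mathbf c\in\mathcal C_\bv\}$ is convex. Hence $\varphi$ and $\hat\varphi$ are convex on $[0,\infty)$, which also justifies the ternary search. By~\eqref{eq:lip}, both functions are $4b$-Lipschitz, and they differ by at most $2b\rho\delta$ on $[0,\rho]$.

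Let $s'=\min\{s^*,s_{\max}\}$. Since
\[
\frac W{\|\hat\bv\|+\delta}\ge\frac{s^*\|\bv^*\|}{\|\bv^*\|+2\delta}\ge s^*(1-2\delta),
\]
we have $s^*-s'\le2\rho\delta$, and so $\varphi(s')\le\sigma+8b\rho\delta$. The search gives $\hat\varphi(\hat s)\le\hat\varphi(s')+4b\omega\rho\le\hat\varphi(s')+b\rho\delta$. Therefore
\begin{equation}\label{eq:rough}
\varphi(\hat s)\le\varphi(s')+5b\rho\delta\le\sigma+13b\rho\delta\le\sigma+338\kb\sigma .
\end{equation}
Moreover, $\hat s\|\bv^*\|\le\hat s(\|\hat\bv\|+\delta)\le W$.

\emph{Step 3: a precise scale.}
We claim that the inner loop includes some $s>0$ between $s^*$ and $\hat s$ with $\varphi(s)\le339\sigma$. If $|s^*-\hat s|\le\rho\omega/\kb$, take $s=\hat s$. Then $s>0$ and $\varphi(s)\le\sigma+4\mu\rho\omega\le5\sigma$. Otherwise $\rho\omega/\kb<|s^*-\hat s|\le\rho$, so for some $i\le I$,
\[
(1-1/\kb)\,|s^*-\hat s|\le\rho(1-1/\kb)^i\le|s^*-\hat s| .
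\]
The corresponding grid point is $s=(1-\vartheta)s^*+\vartheta\hat s>0$ with $0\le\vartheta\le1/\kb$. Convexity, the bound $\varphi(s^*)\le\sigma$ and~\eqref{eq:rough} give $\varphi(s)\le339\sigma$.

In both cases $\w^\circ=s\bv^*$ satisfies $\bp\cdot\w^\circ=s$ and $s\le\|\w^\circ\|\le\min\{2s,W\}$. By Lemma~\ref{lem:slice} with $\tau=339\sigma$, the vector added to $\cP$ for this $s$ is accurate.
\end{proof}

\subsection{Testing}\label{sec:test}

Let $\mathcal G$ be the class of nondecreasing $B$-Lipschitz functions that vanish at $0$. Every proper hypothesis equals $g(\bv\cdot\x)$ for some $g\in\mathcal G$ and unit vector $\bv$. The next lemma is proved in Appendix~\ref{app:uniform}.

\begin{lemma}[One-Sided Uniform Convergence]\label{lem:uniform}
Let $\zeta\in(0,1)$, and write $\Delta(\x)=g(\bv\cdot\x)-g'(\be\cdot\x)$ for two links $g,g'\in\mathcal G$.
\begin{enumerate}
\item[(a)] For a fixed unit vector $\bv$, with probability at least $1-\zeta$, for all $g,g'$,
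\[
\|\Delta\|_\D^2\lesssim\|\Delta\|_S^2+\eps+B^2T^2\log(e/\zeta)/n .
\]
\item[(b)] With probability at least $1-\zeta$, for all $g,g'$, all unit vectors $\bv$ and all $\Lambda\ge0$,
\[
\E\min\{\Delta^2,\Lambda^2\}\lesssim\|\Delta\|_S^2+\eps+\big(B^2T^2\log(e/\zeta)+\Lambda^2d\log n\big)/n .
\]
\end{enumerate}
\end{lemma}

In part (b) the dimension is multiplied by the truncation level $\Lambda^2$, which can be much smaller than $B^2$. To exploit this we clip the fitted link.

\begin{lemma}[Accurate Vectors Generalize]\label{lem:general}
With probability at least $0.98$ over $S$, for every accurate $\w$ there is $\tilde u\in\U$ with $\Ltwo(\w;\tilde u)\lesssim Q\cdot\opt+\eps$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemma~\ref{lem:uniform}(a), with $\bv=\be$, and of Lemma~\ref{lem:uniform}(b), both with $\zeta=0.01$. By~\eqref{eq:n}, $B^2T^2/n\le\eps$. Let $\w^\circ$ be as in the definition of accuracy. Put $u=\hat u_\w$, $u^\circ=\hat u_{\w^\circ}$, $h=u(\w\cdot\x)$ and $h^\circ=u^\circ(\w^\circ\cdot\x)$. We also assume~\eqref{eq:basic}, which is part of the standing assumption that $S$ is good; the failure probability $0.02$ in the statement is in addition to the probability that $S$ is not good. Then $\|h^\circ-h^*\|_S\lesssim\sigma$, so part (a) gives
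\begin{equation}\label{eq:ref}
\|h^\circ-h^*\|_\D^2\lesssim\sigma^2+\eps .
\end{equation}

Let $D=\|\w-\w^\circ\|$ and $\Lambda=bDT\lesssim\kb\sigma T$, and define
\[
\tilde u=\max\big\{u^\circ-\Lambda,\ \min\{u,\ u^\circ+\Lambda\}\big\}.
\]
Maxima and minima preserve bounds on difference quotients, and $\tilde u(0)=0$. Hence $\tilde u\in\U$.

Write $\tilde h=\tilde u(\w\cdot\x)$ and $r=(\w-\w^\circ)\cdot\x$. The value $\tilde h$ is the point nearest to $h$ in the interval of radius $\Lambda$ about $u^\circ(\w\cdot\x)$. If $|r|\le DT$, this interval contains $h^\circ$, so $|\tilde h-h^\circ|\le\min\{|h-h^\circ|,2\Lambda\}$. If $|r|>DT$, then $|\tilde h-h^\circ|\le\Lambda+b|r|\le2b|r|$. By~\eqref{eq:tail} and $D\le2W$, the second case contributes at most $48\eps$ to $\|\tilde h-h^\circ\|_\D^2$. Since $\|h-h^\circ\|_S\lesssim\sqrt{\kb}\sigma$, part (b) and~\eqref{eq:n} give
\[
\|\tilde h-h^\circ\|_\D^2\lesssim\kb\sigma^2+\eps+\frac{\kb^2\sigma^2T^2d\log n}{n}\lesssim Q\sigma^2+\eps .
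\]
By~\eqref{eq:sigma} and $Q\le\kb^2$, we have $Q\sigma^2\lesssim Q\cdot\opt+\eps$. Combining this with~\eqref{eq:ref} and $\|h^*-y\|_\D^2=\opt$ proves the lemma.
\end{proof}

The algorithm does not compute $\tilde u$. Its last line refits the link on fresh data, which does as well up to a constant factor.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $0.94$, the sample $S$ is good and the two events used in Lemma~\ref{lem:general} hold. Condition on such an $S$. By Lemmas~\ref{lem:scale} and~\ref{lem:general}, there are $\w\in\cP$ and $\tilde u\in\U$ for which $\tilde h=\tilde u(\w\cdot\x)$ has loss $O(Q\cdot\opt+\eps)$. The list $\cP\subseteq\B(W)$ is now fixed, and $|\cP|=O(\kb\Gamma^3)$.

By Markov's inequality, with probability at least $0.98$ over $S'$, both $\|\tilde h-y\|_{S'}^2$ and $\|h^*-y\|_{S'}^2$ are $O(Q\cdot\opt+\eps)$. The output $\hat h=\hat u(\widehat\w\cdot\x)$ fits $S'$ at least as well as $\tilde h$. Hence $\|\hat h-h^*\|_{S'}^2\lesssim Q\cdot\opt+\eps$.

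Apply Lemma~\ref{lem:uniform}(a) to $S'$ and to the direction of each vector in $\cP$, with $\zeta=1/(100|\cP|)$. Since $\log(e/\zeta)\lesssim\log(\kb\Gamma)$, condition~\eqref{eq:n} gives $\|\hat h-h^*\|_\D^2\lesssim Q\cdot\opt+\eps$. This implies the error bound. The total failure probability is at most $0.09$.

There are $O(\kb\Gamma^3)$ subroutine calls, each of $O(\kb\Gamma)$ steps. A step needs $O(nd)$ operations for inner products, $O(d)$ for the projection, and $O(n\log n)$ to fit the link (Appendix~\ref{app:solver}). The ternary searches and the last line cost no more than this in total. The statement about well-behaved marginals is Lemma~\ref{lem:wb}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

All our hard instances add a rare, distant component to a Gaussian. Let $\bg\sim\mathcal N(\mathbf 0,\bI)$, and let $\bmm$ be an independent random vector with $\|\bmm\|\le M$. For $0<\gamma\le1/2$ and $0\le p\le\gamma^2e^{-M}$, consider
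\begin{equation}\label{eq:mixture}
\x=\begin{cases}\bg/2&\text{with probability }1-p,\\ \bmm+\gamma\bg&\text{with probability }p.\end{cases}
\end{equation}
By Lemma~\ref{lem:mixture}, this marginal is $(1/200,1)$-well-behaved and satisfies $\E[\x\x^\top]\preceq\bI$. We use the bound $\E(Z-t)_+^2\le\frac12e^{-t^2/2}$ for a standard normal $Z$ and $t\ge0$. We write $\be_1$ for the first coordinate vector.

\subsection{Sample Complexity}

The labels in this subsection are functions of $\x$. If two label functions are at squared $L_2$ distance more than $4\alpha$, then no hypothesis has loss at most $\alpha$ for both.

\begin{lemma}[Reflection]\label{lem:reflect}
Consider instances with a common marginal and labels $y_{\bth}(\x)$, indexed by the unit vectors $\bth$ of a $k$-dimensional subspace $V$. Suppose that $y_{\bth}(\x)$ depends on $\bth$ only through $\bth\cdot\x$, and only when $\x$ lies in a fixed set of probability at most $p_0$. Suppose also that no hypothesis succeeds for both $\bth$ and $\bth'$ when $\|\bth-\bth'\|^2\ge2$. Then success probability $2/3$ on every instance requires more than $k/(20p_0)$ samples.
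\end{lemma}

\begin{proof}
Draw $\bth$ uniformly and take at most $k/(20p_0)$ samples. Project the sample points that fall in the fixed set onto $V$, and let $P$ be the orthogonal projector onto their span. Then $\E\|P\bth\|^2\le1/20$, so $\|P\bth\|^2\le1/2$ with probability at least $0.9$. Given the points, the reflection $\bth'=2P\bth-\bth$ preserves the uniform measure, this event and all observed labels. On this event $\|\bth-\bth'\|^2\ge2$. The average success probability is therefore at most $0.1+0.9/2<2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove the three terms separately.

\emph{The term $d$.}
Take $p=0$ in~\eqref{eq:mixture} and $y_{\bth}=B\,\bth\cdot\x$, so that $\opt=0$. If $\|\bth-\bth'\|^2\ge2$, the two label functions are at squared distance at least $B^2/2>4\eps$. Apply Lemma~\ref{lem:reflect} with $k=d$ and $p_0=1$.

For the other two terms, take $\bmm=-M\be_1$, $\gamma=1/2$ and $p=e^{-M}/4$.

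\emph{The term $(B^2/\eps)\log^2(B^2/\eps)$.}
For small $c$ there is $M\ge4$ with $pM^2=33\eps/B^2$, and it satisfies $M\ge\log(B^2/(132\eps))$. Consider the two noiseless instances with weight $W\be_1$ and links
\[
u_0(z)=az_+,\qquad u_1(z)=az_++b\min\{z+WM/2,\ 0\}.
\]
Their labels differ by at least $BM/2$ when $x_1\le-M$, which has probability at least $p/2$. So their squared distance is at least $pB^2M^2/8>4\eps$. The labels agree unless $x_1<-M/2$, which has probability at most $p+e^{-M^2/2}\le2p$. With at most $1/(8p)$ samples, the two data sets can be coupled to coincide with probability at least $3/4$. The two success probabilities then sum to at most $5/4<4/3$. Hence more than $1/(8p)=B^2M^2/(264\eps)$ samples are needed.

\emph{The term $\kappa^2d/Q$.}
Let $M_0$ be a large absolute constant, and define $M$ by $p=300Q/\kappa^2$. If $M<M_0$, then $\kappa^2/Q=O(1)$ and the first term suffices. So assume $M\ge M_0$. For a unit vector $\bth\perp\be_1$, let
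\[
\w_{\bth}=\frac W2\Big(\be_1+\frac{\bth}{\sqrt Q}\Big),\qquad u(z)=az_++b\min\{z+WM/4,\ 0\},
\]
and set
\[
y_{\bth}(\x)=\begin{cases}u(\w_{\bth}\cdot\x)&\text{if }x_1\le-M/4,\\ \frac{aW}2(x_1)_+&\text{otherwise.}\end{cases}
\]
The label depends on $\bth$ only on a set of probability at most $p+e^{-M^2/8}\le2p$. We have $\|\w_{\bth}\|\le W$, $u\in\U$, and pointwise
\[
|u(\w_{\bth}\cdot\x)-y_{\bth}|\le\frac{aW}{2\sqrt Q}|\bth\cdot\x|+\frac B2\Big(-\frac{\bth\cdot\x}{\sqrt Q}-\frac M4\Big)_+ .
\]
Here $\bth\cdot\x\sim\mathcal N(0,1/4)$ and $B^2=1200Qe^Ma^2W^2$. Using $Qe^{-QM^2/8}\le e^{-M^2/8}$, we get
\[
Q\cdot\opt\le\frac{a^2W^2}8+\frac{B^2}{16}e^{-QM^2/8}\le a^2W^2\Big(\frac18+75e^{M-M^2/8}\Big)\le a^2W^2 .
\]
A successful hypothesis thus has loss at most $2a^2W^2$.

Now let $\|\bth-\bth'\|^2\ge2$. Let $A$ be the event that $|\bth\cdot\x|$ and $|\bth'\cdot\x|$ are both at most $M/2$. On $A\cap\{x_1\le-M\}$ we have $y_{\bth}-y_{\bth'}=\frac B{2\sqrt Q}(\bth-\bth')\cdot\x$. The component of $\x$ orthogonal to $\be_1$ is distributed as $\mathcal N(\mathbf 0,\bI/4)$ and is independent of $x_1$. Since $\E[((\bth-\bth')\cdot\x)^2]\in[1/2,1]$, for large $M_0$ we have $\E[((\bth-\bth')\cdot\x)^2\1_A]\ge1/4$. Therefore
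\[
\E(y_{\bth}-y_{\bth'})^2\ge\frac p2\cdot\frac{B^2}{4Q}\cdot\frac14=\frac{300}{32}a^2W^2>8a^2W^2 .
\]
Lemma~\ref{lem:reflect} gives the lower bound $(d-1)/(40p)=\Omega(\kappa^2d/Q)$.
\end{proof}

\subsection{Dependence of the Approximation Factor on $\kappa$}

The conclusion of~\cite{ZWDD24} asks whether a constant factor is possible when $a=0$. For Gaussian marginals it is~\cite{WZDD25}. For the full class of well-behaved marginals, the following reduction is evidence that it is not.

\begin{proposition}[Reduction from Distribution-Free ReLU Regression]\label{prop:reduction}
Let $b=W=2$, and let $C\ge1$ be a constant. Suppose that for every $a\in(0,1]$, a possibly improper learner achieves error $C\cdot\opt+\eps$ under $(1/200,1)$-well-behaved marginals, with probability $9/10$ and in time $\poly(d,1/a,1/\eps)$. Then the class $\{(\w'\cdot\x')_+:\|\w'\|\le1\}$ has an improper $O(C)$-approximate learner under every marginal on the unit ball, running in time $\poly(d,1/\eps)$. The same follows from a $\poly(d,1/\eps)$-time learner for $a=0$.
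\end{proposition}

Distribution-free constant-factor learning of ReLUs, even improper, is the task that~\cite{DKMR22} shows to be hard in the statistical query model and under an assumption on refuting XOR formulas. The proposition itself is unconditional.

\begin{proof}
Let $(\x',y')$ be the ReLU instance, with optimal vector $\w'$ and optimal loss $\opt'$, and let $\eps\le1/4$. Put $H=2+\log(1/\eps)$. In one more dimension, use~\eqref{eq:mixture} with
\[
\bmm=(H,\x'),\qquad M=H+1,\qquad\gamma=\sqrt\eps,\qquad p=\gamma^2e^{-M}=e^{-3}\eps^2 .
\]
Give the rare component the label $y'$ and the other component the label $0$.

Let $\w=(1,\w')$. The hypothesis $(\w\cdot\x-H)_+$ has loss at most $2\opt'+4\eps$ on the rare component, and at most $e^{-H^2}\le p\eps$ on the other. Take $a=\sqrt{p\eps}$, or $a=0$ for the last claim. The link $(z-H)_++az_+$ is admissible, and it shows that $\opt\le p(4\opt'+14\eps)$.

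Run the assumed learner with accuracy $p\eps$. With probability $9/10$, its output $h$ has loss $O(C)(\opt'+\eps)$ conditioned on the rare component. Draw $\bg$ once and output $\x'\mapsto h((H,\x')+\gamma\bg)$. By Markov's inequality, this hypothesis has loss $O(C)(\opt'+\eps)$ with overall probability at least $2/3$. Rescaling $\eps$ finishes the proof.
\end{proof}

\section{Conclusion}

For well-behaved marginals and $(a,b)$-unbounded links, we determined the sample complexity of agnostic SIM learning up to logarithmic factors, for every approximation factor above a constant multiple of $b/a$ and all small $\eps$. A proper algorithm attains this bound, in nearly linear time when $b/a$ is constant. Two questions remain. Proposition~\ref{prop:reduction} suggests that the factor achieved by an efficient learner must grow with $b/a$, but we do not know whether linear growth is necessary. We also have no matching lower bound for heavy-tailed marginals.

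\begin{thebibliography}{BHHJT26}\small

\bibitem[APS10]{APS10} P.~K. Agarwal, J.~M. Phillips, and B.~Sadri. Lipschitz unimodal and isotonic regression on paths and trees. In \emph{LATIN}, 2010.

\bibitem[BBL05]{BBL05} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[BHHJT26]{BHHJT26} M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

\bibitem[DKM26]{DKM26} I.~Diakonikolas, D.~M. Kane, and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

\bibitem[DKMR22]{DKMR22} I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren. Hardness of learning a single neuron with adversarial label noise. In \emph{AISTATS}, 2022.

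\bibitem[DKR23]{DKR23} I.~Diakonikolas, D.~M. Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In \emph{ICML}, 2023.

\bibitem[DKTZ22]{DKTZ22} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning a single neuron with adversarial label noise via gradient descent. In \emph{COLT}, 2022.

\bibitem[GGKS23]{GGKS23} A.~Gollakota, P.~Gopalan, A.~R. Klivans, and K.~Stavropoulos. Agnostically learning single-index models using omnipredictors. In \emph{NeurIPS}, 2023.

\bibitem[HTY25]{HTY25} L.~Hu, K.~Tian, and C.~Yang. Omnipredicting single-index models with multi-index models. In \emph{STOC}, 2025.

\bibitem[Ich93]{Ich93} H.~Ichimura. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{Journal of Econometrics}, 58:71--120, 1993.

\bibitem[KKKS11]{KKKS11} S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NeurIPS}, 2011.

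\bibitem[KS09]{KS09} A.~T. Kalai and R.~Sastry. The Isotron algorithm: high-dimensional isotonic regression. In \emph{COLT}, 2009.

\bibitem[Men15]{Men15} S.~Mendelson. Learning without concentration. \emph{Journal of the ACM}, 62(3), 2015.

\bibitem[SST10]{SST10} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NeurIPS}, 2010.

\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[WZDD23]{WZDD23} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning a single neuron via sharpness. In \emph{ICML}, 2023.

\bibitem[WZDD25]{WZDD25} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670, 2025.

\bibitem[ZWDD24]{ZWDD24} N.~Zarifis, P.~Wang, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning single-index models via alignment sharpness. In \emph{ICML}, 2024. arXiv:2402.17756.

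\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Organization}
Appendix~\ref{app:dist} verifies two statements about distributions. Appendix~\ref{app:solver} describes the link solver. Appendix~\ref{app:uniform} proves Lemma~\ref{lem:uniform}.

\section{Remarks about the Distribution Classes}\label{app:dist}

\begin{lemma}\label{lem:wb}
An $(L,R)$-well-behaved marginal is $(L,R,q,2q/L^2)$-regular for every $q>2$. The choice $q=3+\log(1/\omega^2)$ gives $T=O_{L,R}(\log(eB^2/\eps))$.
\end{lemma}

\begin{proof}
The disc of radius $R$ lies in the square $\{\|\x\|_\infty\le R\}$, which gives the first condition of Definition~\ref{def:regular}. The density upper bound gives $\pr[|\bv\cdot\x|\ge r]\le(2/L^2)e^{-Lr}$ for unit $\bv$. Integrating, $\E|\bv\cdot\x|^q\le(2/L^2)(q/L)^q\le(2q/L^2)^q$. For the stated $q$ we have $K^{2/(q-2)}\le36/L^4$ and $\omega^{-2/(q-2)}\le e$. Hence $T=O_{L,R}(q)$.
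\end{proof}

\begin{lemma}\label{lem:mixture}
The marginal~\eqref{eq:mixture} is $(1/200,1)$-well-behaved and satisfies $\E[\x\x^\top]\preceq\bI$.
\end{lemma}

\begin{proof}
Project onto a subspace of dimension one or two. Since $p\le1/4$, the first component alone contributes density at least $\frac34\cdot\frac2\pi e^{-4}>1/200$ on $\{\|\x\|_\infty\le1\}$. For the upper bound, use $e^{-2t^2}\le e^{1/8-t}$. It shows that a Gaussian with covariance $\gamma^2\bI\preceq\bI/4$ and mean of norm at most $M$ has density at most $\gamma^{-2}e^{M-\|\x\|}$. The mixture therefore has density at most $5e^{-\|\x\|}$. Finally, $\E(\bv\cdot\x)^2\le1/4+pM^2\le1$ for unit $\bv$.
\end{proof}

\section{Efficiently Computing the Best-Fit Activation}\label{app:solver}

For completeness, we describe the dynamic program of~\cite{APS10} with our constraints.

\begin{lemma}
A best-fit link $\hat u_\w$ can be computed exactly from the values $\w\cdot\x_i$ in $O(n\log n)$ operations.
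\end{lemma}

\begin{proof}
Since $u(0)=0$, the positive and negative axes give independent problems. Let $z_1\le\dots\le z_m$ be the positive projections, with labels $y_1,\dots,y_m$, and let $z_0=0$. Put $\alpha_i=a'(z_{i+1}-z_i)$ and $\beta_i=b(z_{i+1}-z_i)$. We must minimize $\sum_i(v_i-y_i)^2$ subject to $v_0=0$ and $\alpha_i\le v_{i+1}-v_i\le\beta_i$. Define
\[
V_m(v)=(v-y_m)^2,\qquad V_i(v)=(v-y_i)^2+\min_{v'\in[v+\alpha_i,\,v+\beta_i]}V_{i+1}(v').
\]
Let $v_i^*$ be the minimizer of $V_i$. By induction, the graph of $V_i'$ is a strictly increasing polygonal line whose two unbounded pieces have slope $2(m-i+1)$. It is obtained from the graph of $V_{i+1}'$ in three steps:
\begin{enumerate}
\item Insert two copies of the vertex $(v_{i+1}^*,0)$.
\item Translate the vertices up to the first copy left by $\beta_i$, and the remaining vertices left by $\alpha_i$.
\item Apply the map $(v,g)\mapsto(v,\ g+2(v-y_i))$ to all vertices.
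\end{enumerate}
Store the vertices in a balanced search tree whose nodes carry pending affine maps for their subtrees. Finding the zero, inserting a vertex, and applying an affine map to a prefix or suffix each take $O(\log n)$ operations.

After this backward pass, start from $v_0=0$ and let $v_{i+1}$ be the point of $[v_i+\alpha_i,v_i+\beta_i]$ nearest to $v_{i+1}^*$. The negative axis is handled in the same way after changing signs, with $\alpha_i=0$. Interpolate linearly, and extend with slope $a'$ beyond the extreme points.
\end{proof}

\section{Uniform Convergence of Activations}\label{app:uniform}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
We prove (b). Part (a) follows from the same argument with $\bv$ fixed and $\Lambda=\infty$. In that case the factor $(16n+1)^d$ below is absent, and so is the term $d\log n$.

Let $\Omega_\bv=\{\x\in\X:|\bv\cdot\x|\le T,\ |\be\cdot\x|\le T\}$. Since $|\Delta|\le B(|\bv\cdot\x|+|\be\cdot\x|)$, inequality~\eqref{eq:tail} shows that the complement of $\Omega_\bv$ contributes at most $12\eps$ to $\E\Delta^2$. Put $\gamma_k=2^{1-k}BT$. On $\Omega_\bv$ we have $|\Delta|\le\gamma_0$, and therefore
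\begin{equation}\label{eq:levels}
\E\min\{\Delta^2,\Lambda^2\}\le12\eps+4\sum_{k\ge1:\ \gamma_k<\Lambda}\gamma_k^2\,\pr[\x\in\Omega_\bv,\ |\Delta|>\gamma_k].
\end{equation}

Fix $k\ge1$ and let $h=2^{-k-3}T$. Round each $g\in\mathcal G$ to the nondecreasing step function
\[
g_k(t)=Bh\Big\lfloor\frac{g(h\lfloor t/h\rfloor)}{Bh}\Big\rfloor .
\]
Then $|g-g_k|\le2Bh=\gamma_k/8$. The function $g_k$ vanishes at $0$ and rises by $0$ or $Bh$ at each multiple of $h$. So it has at most $2^{2^{k+4}}$ possible restrictions to $[-T,T]$. Let $\mathcal A_k$ be the family of sets
\[
A=\big\{\x\in\Omega_\bv:\ |g_k(\bv\cdot\x)-g_k'(\be\cdot\x)|>3\gamma_k/4\big\},
\]
where $g_k'$ is the rounding of $g'$. Each such set satisfies
\[
\Omega_\bv\cap\{|\Delta|>\gamma_k\}\ \subseteq\ A\ \subseteq\ \X\cap\{|\Delta|>\gamma_k/2\}.
\]

Fix $g_k$, $g_k'$ and a point $\x$. By monotonicity, the values $t\in[-T,T]$ with $|g_k(t)-g'_k(\be\cdot\x)|\le3\gamma_k/4$ form an interval. Whether $\x\in A$ is thus determined by comparing $\bv\cdot\x$ with the endpoints of this interval and with $\pm T$. Hence $\mathcal A_k$ cuts out at most $2^{2^{k+5}}(16n+1)^d$ subsets of any $2n$ points.

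Apply Fact~\ref{fact:vc} to $\mathcal A_k$ with failure probability $2^{-k}\zeta$, and take a union bound over $k$. With probability at least $1-\zeta$, for all $k,g,g',\bv$,
\[
\pr[\x\in\Omega_\bv,\ |\Delta|>\gamma_k]\le2\pr_S[\x\in\X,\ |\Delta|>\gamma_k/2]+O\Big(\frac{2^k+d\log n+\log(1/\zeta)}n\Big).
\]
Substitute this into~\eqref{eq:levels}. The lemma follows from the geometric sums
\[
\sum_{k\ge1}\gamma_k^2\,\1\{|\Delta|>\gamma_k/2\}\le\frac{16}3\Delta^2,\qquad
\sum_{k\ge1}2^k\gamma_k^2=4B^2T^2,\qquad
\sum_{k:\ \gamma_k<\Lambda}\gamma_k^2\le\frac43\Lambda^2 .\qedhere
\]
\end{proof}

\end{document}
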